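\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HG}{\mathcal{H}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\tp}{\mathrm{top}}

\begin{document}

\title{Constraint Optimization on Bounded-Width Instances through a Single Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gottlob, Greco, and Scarcello stated two tractability results for constraints given as lists of tuples. A cheapest solution can be found in
polynomial time from a generalized hypertree decomposition of bounded width, and the number of violated constraints can be minimized in
polynomial time if the incidence graph has bounded treewidth. In this paper, both results are derived from one backtracking recurrence that runs
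on the original variables, so that no problem has to be encoded into another. The time bounds originally printed cannot hold as they stand: the
first ignores the number of constraints, and the second the size of the relations. We prove the results with these dependencies restored.
\end{abstract}

\section{Introduction}

A Constraint Satisfaction Problem (CSP) asks for values for a set of variables, subject to constraints that list the combinations permitted on
certain groups of them. When there are many solutions, one wants the cheapest. When there is none, one wants to come as close as possible.

\begin{example}\label{ex:radio}
Three transmitters $X,Y,Z$ must each use channel $0$ or $1$, and for each pair a constraint demands different channels. There is no solution,
but after giving up any one constraint the other two can be met.\hfill$\lhd$
\end{example}

Such problems are NP-hard in general. Gottlob, Greco, and Scarcello~\cite{GGS} studied three of them under restrictions on the way the
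constraints overlap:
\begin{description}
\item[(1)] CSOP: find a cheapest solution, where each value of each variable has a cost.
\item[(2)] WCSP: find a cheapest solution, where each listed tuple has a cost.
\item[(3)] Max-CSP: find an assignment that violates as few constraints as possible.
\end{description}
They start from an algorithm for acyclic instances of \textbf{(1)}, whose correctness is taken from~\cite{GG}, and add three transformations.
One makes the instance acyclic. The other two encode \textbf{(2)} and \textbf{(3)} into \textbf{(1)} by means of new variables and new values.

Our proof starts instead from the observation that a backtracking search can \emph{adopt a tuple of a constraint, or pay for adopting the empty
tuple}. Once tuples may leave variables unassigned, the three objective functions have the same form, and there is nothing to encode.
Specifically:
\begin{itemize}
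\item[$\blacktriangleright$] We give one recurrence for all three problems. It is proved by exchanging two minima (Lemma~\ref{lem:rec}).

\item[$\blacktriangleright$] We deduce that \textbf{(1)} and \textbf{(2)} are tractable, given a generalized hypertree decomposition of bounded
width (Theorem~\ref{thm:ghw}). The running time is that of \cite[Theorems~1 and~2]{GGS}, plus a term for checking the constraints that is
omitted there.

\item[$\blacktriangleright$] We deduce that \textbf{(3)} is tractable for every fixed incidence treewidth $k$ (Theorem~\ref{thm:inc}). After
linear-time preprocessing, the running time is $O(|\Var|\times D^{k+1})$, where $D$ bounds both the domain size and the number of tuples on a
scope, the empty one included. The bound in \cite[Theorem~4]{GGS}, which has the domain size in place of $D$ and a further logarithmic factor,
is false (Theorem~\ref{thm:false}).
\end{itemize}
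Backtracking with a cache is a classical technique, and the tractable classes are not new. The contribution is the shorter derivation. Its
ingredients are credited, and other proofs are compared with it, in the sections where they arise.

\medskip\noindent\textbf{Organization.} Sections~\ref{sec:csp} and~\ref{sec:dec} fix the notation for instances and decompositions.
Section~\ref{sec:opt} proves the recurrence and applies it to \textbf{(1)} and \textbf{(2)}. Section~\ref{sec:max} treats \textbf{(3)}, and
Section~\ref{sec:end} concludes.

\section{CSPs and their Objective Functions}\label{sec:csp}

Let $\Var$ and $U$ be nonempty finite sets of variables and values. A \emph{substitution} is a set of pairs $X/u$, with $X\in\Var$ and $u\in U$,
that has at most one pair for each variable. It is an \emph{assignment} if it has one for every variable. Two substitutions \emph{conform},
written $t\approx\theta$, if their union is a substitution.

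An instance $\I=\tuple{\Var,U,\C}$ has constraints $(S_1,r_1),\dots,(S_q,r_q)$. The \emph{scope} $S_i$ is a nonempty set of variables, and the
\emph{relation} $r_i$ is an explicit list of substitutions on $S_i$, called \emph{tuples}. Scopes may be repeated and may have any size, and
every variable lies in some scope. An assignment \emph{violates} $(S_i,r_i)$ if it contains no tuple of $r_i$, and it is a \emph{solution} if it
violates no constraint. Given rational costs $w(X,u)$ and $w_i(t)$, a solution $\eta$ costs
\[
\sum_{X\in\Var} w(X,\eta(X))+\sum_{i=1}^q w_i(\eta|_{S_i}).
\]
CSOP is the case where all $w_i$ vanish, and WCSP is the case where $w$ vanishes.

We put $r_{max}=\max\{2,|r_1|,\dots,|r_q|\}$ and $\|\I\|=|\Var|+|U|+\sum_i|S_i|(|r_i|+1)$. Running times refer to a random access machine, with
variables and values numbered consecutively and with unit-time arithmetic on costs.

\section{Decomposing Instances}\label{sec:dec}

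The hypergraph $\HG(\I)$ has the variables as nodes and the scopes as edges. The \emph{incidence graph} of $\I$ has the variables and the
distinct scopes as nodes, and joins $X$ to $S$ when $X\in S$.

\begin{definition}[\cite{RS,GLS}]\em
A \emph{tree decomposition} of a graph or hypergraph is a tree $T$ with a \emph{bag} $\chi(p)$ of nodes at each vertex $p$, such that every edge
is contained in a bag and the bags containing any given node form a nonempty subtree (\emph{connectedness}). Its width is
$\max_p|\chi(p)|-1$, and the least possible width is the \emph{treewidth}. A \emph{generalized hypertree decomposition} also gives, for each
$p$, a set $\lambda(p)$ of edges whose union contains $\chi(p)$. Its width is $\max_p|\lambda(p)|$.\hfill$\Box$
\end{definition}

Hypertree decompositions are a special case of the generalized ones. We always root $T$ at a nonempty bag, and write $\tp(x)$ for the highest
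vertex whose bag contains $x$. For fixed $k$, a tree decomposition of width at most $k$ can be found in linear time whenever one
exists~\cite{Bod}. Apart from sorting, this is the only outside result that our algorithms use.

We shall need the standard way of reading a search order off a tree decomposition, known as a pseudo-tree~\cite{FQ,DM}. In a rooted tree, $K_v$
denotes the set consisting of $v$ and its descendants.

\begin{proposition}\label{prop:tree}
Given a tree decomposition of width at most $k$ of a graph $G$, one traversal of it arranges the nodes of $G$ in a rooted tree and gives each node
$v$ a set $N_v$ of at most $k$ proper ancestors, such that all $G$-neighbours of nodes in $K_v$ lie in $K_v\cup N_v$.
\end{proposition}
\begin{proof}
Put $x$ above $y$ if $\tp(x)$ is a proper ancestor of $\tp(y)$, and chain nodes with the same top in any order. Let $N_v$ consist of the nodes of
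$\chi(\tp(v))$ above $v$. If $x\notin K_v$ shares a bag $\chi(p)$ with a node of $K_v$, then $\tp(x)$ and $\tp(v)$ both lie on the path from the
root to $p$. Hence $x$ is above $v$, and $x\in\chi(\tp(v))$ by connectedness.\hfill$\Box$
\end{proof}

\section{Optimizing over Assignments}\label{sec:opt}

\subsection{One Recurrence for Three Problems}

Solving independent subproblems separately and caching the results is the principle of recursive conditioning~\cite{Dar} and of AND/OR
search~\cite{DM}. These methods branch on the values of variables. We branch on partial substitutions.

A \emph{menu} $v$ is a finite set of substitutions, its \emph{entries}, each with a rational price. The entries need not assign the same
variables. The menu \emph{mentions} $X$ if some entry assigns $X$, and \emph{fixes} $X$ if every entry does. An assignment $\eta$ pays for the
cheapest entry that it contains:
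\[
\cost_v(\eta)=\min\{\price_v(t)\mid t\in v,\ t\subseteq\eta\},\qquad\text{where }\min\emptyset=\infty .
\]
We wish to minimize the total cost of a family of menus, arranged as the nodes of a rooted tree. For a substitution $\theta$, let
\[
\opt(v,\theta)=\min_{\eta\supseteq\theta}\ \sum_{x\in K_v}\cost_x(\eta).
\]

\begin{definition}\em
A set $N_v$ of proper ancestors of $v$ is a \emph{shield} for $v$ if every variable mentioned in $K_v$ is fixed by a menu in $N_v$ or is
mentioned only in $K_v\cup N_v$.\hfill$\Box$
\end{definition}

\begin{lemma}\label{lem:rec}
Suppose that every menu has a shield. Let the substitution $\theta$ be a union of entries, one chosen from each proper ancestor of $v$. Then
\begin{equation}\label{eq:rec}
\opt(v,\theta)=\min_{t\in v,\ t\approx\theta}\Big(\price_v(t)+\sum_{c\text{ child of }v}\opt(c,\theta\cup t)\Big).\tag{$*$}
\end{equation}
Only the restriction of $\theta$ to the variables mentioned in $K_v$ matters here, and this restriction is determined by the entries chosen from
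$N_v$.
\end{lemma}
\begin{proof}
Exchange the minimum over $\eta$ with the minimum over $t$ in $\cost_v(\eta)$. For each $t\approx\theta$, it remains to minimize the total cost of
the subtrees $K_c$ over $\eta\supseteq\theta\cup t$. A variable mentioned in two of these subtrees is fixed by a menu in their shields, so
$\theta\cup t$ already assigns it. The subtrees can therefore be minimized separately. The last sentence of the lemma is immediate from the
definitions of cost and shield.\hfill$\Box$
\end{proof}

The algorithm evaluates \eqref{eq:rec} recursively, starting at the root with $\theta=\emptyset$, and caches the results. A result consists of
the value and, if this is finite, a best entry $t$ with pointers to the results for the children. If the value at the root is finite, the entries
reached through these pointers conform with one another, because sibling subtrees share only variables already assigned. Their prices add up to
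the optimum, so any assignment containing them is optimal.

\subsection{Cheapest Solutions and Hypertree Decompositions}

Problems \textbf{(1)} and \textbf{(2)} are usually solved by extending Yannakakis' algorithm~\cite{Yan} to costs~\cite{KDLD,GG,FAQ}. Hypertree
bounds for cached search appear in~\cite{OD}. The following application of Lemma~\ref{lem:rec} uses the same bag relations as the usual approach.

Regard each variable $X$ as the menu with entries $\{X/u\}$ priced $w(X,u)$, and each constraint as the menu of its tuples, priced by $w_i$. The
total cost of these menus is the objective function on solutions, and $\infty$ on all other assignments.

Given a generalized hypertree decomposition of width $k$, pick for each scope in $\lambda(p)$ one constraint with that scope. Form all unions of
pairwise conforming tuples, one from each of these constraints, and restrict them to $\chi(p)$. The resulting substitutions, priced $0$, form a
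menu $L_p$ with at most $r_{max}^k$ entries. Every solution contains one of them, so adding $L_p$ changes no total cost.

Place $L_p$ at the vertex $p$ of $T$. Hang each variable $X$ as a leaf below $\tp(X)$, and each constraint below the lowest $\tp(X)$ with $X$ in
its scope. That bag contains the whole scope, since all these tops lie on the path from the root to a bag that does.

As in~\cite{GGS}, the next bound leaves out the length of tuples: comparing, restricting or uniting tuples, scanning a scope or a bag, and summing
$w$ over a tuple each count as one step.

\begin{theorem}\label{thm:ghw}
Given a CSOP or WCSP instance $\I$ with $q$ constraints, and a generalized hypertree decomposition of $\HG(\I)$ with width $k$ and $m$ vertices,
one can find a cheapest solution, or report that there is none, in $O((m+q/k)\times r_{max}^k\times\log r_{max}^k)$ steps.
\end{theorem}
\begin{proof}
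By connectedness, a variable mentioned both inside and outside $K_v$ lies in the bag of the parent of $v$, whose menu fixes it. So the parent
alone is a shield (the root has the empty shield), and Lemma~\ref{lem:rec} applies.

At $p$, the part of $\theta$ that matters is its restriction to the variables that $\chi(p)$ shares with the parent bag. Sort $L_p$ by these
variables. The entries conforming with $\theta$ then form a block, found by binary search. We cache the result with the block, and return $\infty$
if the block is empty. Thus each entry of $L_p$ is tried at most once. Trying it takes one binary search for each child of $p$ in $T$, one in the
sorted relation of each constraint hung at $p$, and one step for the variables hung at $p$. Including the construction and sorting of the lists,
this gives $O(r_{max}^k\log r_{max}^k)$ steps per vertex and $O(r_{max}^k\log r_{max})$ per constraint.\hfill$\Box$
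\end{proof}

The bound printed in~\cite{GGS} has $m-1$ in place of $m+q/k$. The two agree when $m\ge2$ and $q\le km$. The latter holds, for example, if the
scopes are distinct and each occurs in some $\lambda(p)$. In general some dependence on $q$ is unavoidable: a single scope may contain arbitrarily
many others, and any one of their constraints may be the one that makes the instance unsatisfiable.

\section{Violating as Few Constraints as Possible}\label{sec:max}

Max-CSP is NP-hard already for hypertree width one~\cite[Theorem~3]{GGS}, which is the reason for turning to the incidence graph. We first
settle which running time can be hoped for.

\subsection{The Size of the Relations Matters}

For incidence treewidth $k$, Theorem~4 of~\cite{GGS} asserts the running time $O(|\Var|\times|U|^{k+1}\times\log|U|^{k+1})$. For $|U|=k=2$, this
would be linear in the number of variables.

\begin{theorem}\label{thm:false}
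For every $n\ge1$ there is an instance with $n+2$ Boolean variables and incidence treewidth $2$ on which every correct deterministic algorithm for
Max-CSP inspects at least $2^n-1$ tuples.
\end{theorem}
\begin{proof}
One constraint, on $\{X_1,\dots,X_n,Y\}$, lists the $2^n$ tuples containing $Y/0$. A second, on $\{X_1,\dots,X_n,Y,Z\}$, lists the $2^n$ tuples
containing $Y/1$ and $Z/0$. The incidence graph is $K_{2,n+1}$ with a pendant node, so its treewidth is $2$. Suppose that an algorithm returns
$\eta$ and leaves two tuples of the second relation uninspected. One of them differs from $\eta$ on some $X_i$. Change $Y/1$ to $Y/0$ in that
tuple. It becomes the unique solution of the new instance, yet the algorithm still returns $\eta$.\hfill$\Box$
\end{proof}

Adding the time to read the input is unlikely to repair the bound. Boolean CSP is W[1]-hard when parameterized by incidence
treewidth~\cite{SS}, so an algorithm with running time $f(k,|U|)\times\|\I\|^{O(1)}$, for a computable $f$, would give
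$\mathrm{FPT}=\mathrm{W[1]}$.

\subsection{Incidence Graphs of Bounded Treewidth}

Besides the transformation in~\cite{GGS}, several methods are available here. Ganian et al.~\cite{GKSS} solve a counting version by a dynamic
program whose records hold sets of tuples that are still possible. Carbonnel et al.~\cite{CRZ} treat Max-CSP under a more general width measure,
with a correspondingly longer argument. The shortest route we know from published parts makes the instance binary, by giving each constraint a
hidden variable~\cite{RPD} with one extra default value~\cite{RKFJ}, and then applies variable elimination~\cite{BB}. Our empty entry plays the
role of that default value, and of the value $\mathit{unsat}$ in~\cite{GGS}. Being a substitution like any other, it needs no variable to hold it
and no constraints to interpret it.

Regard each variable $X$ as the menu with entries $\{X/u\}$, all priced $0$. Regard each scope $S$ as the menu whose entries are $\emptyset$ and
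the tuples listed on $S$, with
\[
\price_S(t)=\text{the number of constraints with scope $S$ that do not list $t$}.
\]
An assignment $\eta$ contains the entry $\emptyset$ and, if it is listed, the cheaper entry $\eta|_S$. In either case $\cost_S(\eta)$ is the
number of constraints on $S$ that $\eta$ violates. So the total cost of the menus is the Max-CSP objective.

Let $D$ be the size of the largest menu. When the scopes are distinct, $D\le\max\{|U|,r_{max}+1\}$, and in all cases $D\le\|\I\|$.

\begin{theorem}\label{thm:inc}
For every fixed $k$, a Max-CSP instance $\I$ whose incidence graph has treewidth at most $k$ can be solved in time
$O(\|\I\|+|\Var|\times D^{k+1})$.
\end{theorem}
\begin{proof}
The menus are the nodes of the incidence graph $G$. Arrange them by Proposition~\ref{prop:tree}. A variable $X$ is mentioned only by itself and
its neighbours, so if it is mentioned in $K_v$, it lies in $N_v$ or in $K_v$. In the first case its own menu fixes it. In the second it is
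mentioned only in $K_v\cup N_v$. Hence $N_v$ is a shield, and Lemma~\ref{lem:rec} applies. Cache the results at $v$ under the entries chosen from
$N_v$. Then \eqref{eq:rec} is evaluated at most $D^k$ times at $v$, and each evaluation tries at most $D$ entries. This proves that the running
time is polynomial.

For the precise bound, keep $\theta$ in an array that is restored on backtracking, and address each cache by the positions of the chosen entries
in their menus. Trying an entry of $v$ then takes time $O(1+\deg_G(v)+\text{number of children of }v)$. The search therefore takes time
$O(|G|\times D^{k+1})$, where $|G|$ counts nodes and edges. The graph and the menus are built in time $O(\|\I\|)$ by radix sorting, and the
decomposition by~\cite{Bod}.

It remains to see that $|G|=O(|\Var|)$. Each edge joins some node $v$ to a member of $N_v$, so it is enough to count the scopes. A scope above one
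of its variables $X$ belongs to $N_X$. Any other scope lies below all its variables, and consists of the lowest of them, $X$, and a subset of
$N_X$. So there are at most $(k+2^k)|\Var|$ scopes.\hfill$\Box$
\end{proof}

The same proof works if each constraint carries a nonnegative penalty for its violation: in $\price_S$, add up the penalties instead of counting
constraints.

With distinct scopes we have $\|\I\|=O(|\Var|\times D)$, so the bound becomes $O(|\Var|\times D^{k+1})$. For such instances and fixed $k$, the
bound printed in~\cite{GGS} thus holds, even without its logarithm, whenever $r_{max}=O(|U|)$. It also holds for all relation sizes if $U$ is read
as the enlarged domain of the instance constructed there, which has at least $D$ elements.

\begin{example}
It is essential that the empty entry can always be chosen. The transformation in~\cite{GGS} permits $\mathit{unsat}$ only when no tuple conforms
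with the values in the current bag. Decompose the incidence graph of Example~\ref{ex:radio} with a central bag holding the three scopes and, for
each variable, a leaf bag holding it and its two scopes. The central bag has no variables, so it never permits $\mathit{unsat}$, and the
transformed instance has no solution. Recurrence~\eqref{eq:rec} takes $\emptyset$ for one scope and returns the correct value~$1$.\hfill$\lhd$
\end{example}

\section{Conclusion and Discussion}\label{sec:end}

The tractability results of~\cite{GGS}, with corrected time bounds, all follow from Lemma~\ref{lem:rec}. Each application names a shield and
counts the cached calls. Compared with~\cite{GGS}, the proof dispenses with both reductions to CSOP, with the semijoins, and with the subtraction
of costs counted twice. For hypertree decompositions it remains close to standard message passing. The larger saving is for Max-CSP. Hidden
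variables followed by elimination explore essentially the same states and reach the same exponent, but require a second instance and a proof that
it is equivalent to the first. Here every quantity computed is the optimum of a part of the given instance, with some of its variables already
set.

Lemma~\ref{lem:rec} uses only that addition is associative, commutative and monotone, and has a neutral element. The tractability results
therefore carry over to costs in any totally ordered commutative monoid with a monotone operation, provided that operations and comparisons take
unit time and that violation penalties are no smaller than the neutral element.

\end{document}
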